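# Boundary FDR Control for All Density-Compound p-values, and Its Exact Price under Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The boundary false discovery rate (bFDR) is the probability that the last rejection is a true null. The support-line procedure controls it for independent uniform nulls. Zhu, Barber and Ignatiadis showed that its bFDR can approach one for density-compound p-values, whose null densities are bounded only on average. We introduce a sliding-window procedure with bFDR at most $\alpha$ for all independent density-compound p-values, in finite samples. It estimates the local FDR threshold at the same cube-root rate as the support line. When the nulls depend arbitrarily on one another but are independent of the non-nulls, its bFDR is at most $\alpha\{1+\log(1/\alpha)\}$, for any number of hypotheses. No procedure that is consistent for the threshold has a smaller asymptotic worst case. Our procedure randomizes over its last few rejections, and under dependence this is necessary: every consistent deterministic procedure has worst-case bFDR tending to one, even with uniform nulls. The guarantees extend to pooled permutation tests with unequal designs or correlated null units.

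## 1 Introduction

Consider $m$ hypotheses with p-values $P_1,\dots,P_m\in[0,1]$, and let $\mathcal N_0\subseteq[m]$ index the true nulls. Compound p-values (Armstrong, 2022; Barber and Samworth, 2026) are required to be valid only on average over $\mathcal N_0$. This allows information to be pooled across tests, which matters when each test has low resolution. To study the reliability of particular discoveries, Zhu, Barber and Ignatiadis (2026) introduced a local form of average validity.

**Definition 1.1.** The p-values are *density-compound* if
$$\sum_{i\in\mathcal N_0}\mathbb P(P_i\in A)\le m|A|\quad\text{for every Borel set }A\subseteq[0,1],\tag{1}$$
where $|A|$ is Lebesgue measure.

Uniform nulls are a special case.

**Boundary FDR.** Let $\sigma$ sort the p-values in increasing order, with ties broken by index, and put $P_{\sigma(0)}=0$. A procedure chooses a number $R$ and rejects hypotheses $\sigma(1),\dots,\sigma(R)$. Its threshold is $\hat\tau=P_{\sigma(R)}$, and
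$$\mathrm{bFDR}=\mathbb P\big(R>0,\ \sigma(R)\in\mathcal N_0\big).$$
Fix $\alpha\in(0,1)$ throughout. The support-line (SL) procedure takes $R$ to minimize $P_{\sigma(k)}-\alpha k/m$. For independent p-values with uniform nulls, its bFDR is at most $\alpha$. Its threshold estimates the point where the p-value density falls to $1/\alpha$ (Soloff, Xiang and Fithian, 2024; Xiang, Soloff and Fithian, 2026). We call a procedure *consistent* if its threshold converges to that point in regular i.i.d. models.

**What is known beyond independent uniform nulls.** For independent density-compound p-values, Zhu et al. (2026, Theorem 3.4) bound the bFDR of SL by $\alpha/(1-\gamma)$, where $\gamma=\max_{i\in\mathcal N_0}\mathbb P(P_i\le\alpha)$. Their Proposition 3.3 shows that it can tend to one when $\gamma$ is unrestricted. They leave open three problems: control under dependence, control on heterogeneous grids, and control of error rates intermediate between FDR and bFDR.

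Under dependence, guarantees for SL or its variants exist for conformal p-values (Gao, Roquain and Xiang, 2026) and for two positively dependent tests (Mostow, Ignatiadis and Xiang, 2026). For positively dependent superuniform nulls and unrestricted alternatives, Li, Zhen and Deng (2027) show that SL must be run at a level of order $1/m$. Zhang et al. (2026) control the bFDR under arbitrary dependence by requiring the boundary hypothesis to pass a closed test.

**Main result.** We determine the smallest asymptotic worst-case bFDR that a consistent procedure can have on density-compound p-values.

| Dependence allowed | Randomized procedures | Deterministic procedures |
|---|---|---|
| None | $\alpha$ | $\alpha$ |
| Arbitrary, except that nulls are independent of non-nulls | $\alpha\{1+\log(1/\alpha)\}$ | $1$ |
| Arbitrary | $1$ | $1$ |

*Table 1: Minimax bFDR of consistent procedures (Theorem 5.2).*

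One procedure attains the whole first column, with bounds that hold for every $m$. Requiring exactly uniform nulls changes no entry by more than $O(\alpha^2)$. In this minimax sense, density-compound validity costs almost nothing.

Section 2 defines the procedure. Section 3 gives its finite-sample guarantees, including those for pooled permutation tests. Section 4 treats the local FDR, the rate of convergence and weak dependence. Section 5 states the minimax theorem. All proofs are in Appendix A.

## 2 The Sliding-Window Procedure

Write $N(A)=\#\{i:P_i\in A\}$. By (1), an interval of length $\alpha r/m$ contains at most $\alpha r$ nulls in expectation. We slide such an interval to the right from zero, and stop as soon as it holds at most $r$ p-values.

The window may grow as it moves. A *schedule* is a nondecreasing, right-continuous function $r:[0,\infty)\to[m]$ whose jumps have size one. Set
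$$h(s)=\frac{\alpha r(s)}m,\qquad W_s=(s,\,s+h(s)].$$

**Definition 2.1 (Sliding-window procedure).** Let
$$T=\min\{s\ge0:N(W_s)\le r(s)\},\qquad \hat r=r(T).$$
Put $K=N([0,T+h(T)])$ if this count is at least $\hat r$, and $K=0$ otherwise. If $K=0$, the sliding-window (SW) procedure rejects nothing. Otherwise it draws $J$ uniformly from $\{0,\dots,\hat r-1\}$ and makes $R=K-J$ rejections.

For constant $r$ and distinct positive p-values, this is a step-down rule on spacings. If $P_{\sigma(r)}>\alpha r/m$, then $K=0$. Otherwise, with $P_{\sigma(m+1)}=\infty$,
$$K=\min\{k\ge r:\ P_{\sigma(k+1)}-P_{\sigma(k-r)}>\alpha r/m\}.$$

A schedule that adapts to the number of discoveries is
$$r(s)=r_0\vee\big\lfloor\{m(s\wedge\alpha)/\alpha\}^{2/3}\big\rfloor.\tag{2}$$
Covering $(0,T]$ by consecutive windows that start before $T$ shows that $K\ge mT/\alpha$. Under (2), the random step therefore discards fewer than $r_0\vee K^{2/3}$ of the $K$ candidates.

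**Remark 2.2 (Omitting the random step).** Let $Q$ be the fraction of nulls among $\sigma(K-\hat r+1),\dots,\sigma(K)$, with $Q=0$ if $K=0$. Then
$$\mathrm{bFDR}(\mathrm{SW})=\mathbb E\,Q.$$
Every bFDR bound for SW is thus also a guarantee for the deterministic rule that makes $K$ rejections: it bounds the FDR among the last $\hat r$ of them. For constant $r$, this is a member of the position-weighted family $\mathrm{FDR}_w$ proposed by Zhu et al. (2026, Section 7).

Smoothed spacings were used to estimate the local FDR by Aubert et al. (2004), and Chen, Ying and Arias-Castro (2018) scan intervals of p-values to obtain asymptotic FDR control. Our finite-sample results come from stopping at the *first* sparse window.

## 3 bFDR of the Sliding-Window Procedure

The results of this section hold for every $m$ and every schedule, unless stated otherwise.

### 3.1 bFDR for Independent Density-Compound p-values

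**Theorem 3.1 (Nominal control).** If $P_1,\dots,P_m$ are independent and density-compound, then SW satisfies $\mathrm{bFDR}\le\alpha$.

As in Zhu et al. (2026), we look for one set that contains, for every $i$, the values of $P_i$ that could make $i$ the boundary. For SL their set works only when $P_i$ is large, which produces the factor $1/(1-\gamma)$. For SW, the stopping window itself always works. Moving one p-value to a location $t$ cannot lower the count of any window containing $t$, so it cannot attract the stopping rule to $t$. Lemma A.2 makes this precise.

### 3.2 bFDR for Dependent Nulls

We now ask that (1) hold given the non-null p-values: for every Borel set $A$,
$$\sum_{i\in\mathcal N_0}\mathbb P\big(P_i\in A\mid (P_j)_{j\notin\mathcal N_0}\big)\le m|A|\quad\text{almost surely}.\tag{3}$$
This follows from (1) when the null vector is independent of the non-null vector. It allows any dependence within either group. Let $N^0(A)$ and $N^1(A)$ count the null and non-null p-values in $A$.

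**Theorem 3.2 (Arbitrary dependence among the nulls).** Under (3), $\mathbb P(Q\ge x)\le\alpha/x$ for every $x\in(0,1]$. Consequently SW satisfies
$$\mathrm{bFDR}\le\alpha\{1+\log(1/\alpha)\}.$$
Suppose also that, almost surely, the variance of $N^0(I)$ given the non-nulls is at most $Dm|I|$ for all intervals $I$. Then
$$\mathrm{bFDR}\le\alpha+\frac\pi2\sqrt{\frac{D\alpha}{r(0)}}.$$

The first bound is about $0.056$ at $\alpha=0.01$, and below $0.2$ at $\alpha=0.05$.

**Remark 3.3 (Comparison with results for global error rates).** Under the global null, (3) reduces to (1). Dependence can then inflate the FDR of the Benjamini–Hochberg procedure by a factor of order $\log m$ (Guo and Rao, 2008; see also Barber and Samworth, 2026). Theorem 3.2 has no such factor. Its proof adapts an idea of Lehmann and Romano (2005): condition on the non-nulls and locate the first step at which an error could occur. The function $\alpha\{1+\log(1/\alpha)\}$ also appears in the FDR bound of Su (2018), which restricts the dependence among nulls and leaves the non-nulls free.

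### 3.3 bFDR for Pooled Permutation p-values

Suppose unit $i$ has outcomes $Y_i\in\mathbb R^{n_i}$ and statistic $X_i=\psi_i(Y_i)$. Let $\Lambda_i$ be the distribution of this statistic under a uniform permutation of the observed outcomes, and let $\Lambda=m^{-1}\sum_i\Lambda_i$. The pooled p-values of Barber and Samworth (2026), and their smoothed versions, are
$$P_i=\Lambda([X_i,\infty)),\qquad \widetilde P_i=\Lambda((X_i,\infty))+\xi_i\Lambda(\{X_i\}),$$
where the $\xi_i$ are independent uniforms. Sample sizes, designs and statistics may differ across units.

**Corollary 3.4 (Pooled permutation tests).**

(a) Suppose the $Y_i$ are independent and each null $Y_i$ is exchangeable. Then SW applied to $(\widetilde P_i)$ has $\mathrm{bFDR}\le\alpha$. If $r$ is constant and $X_1,\dots,X_m$ are almost surely distinct, the same holds for $(P_i)$.

(b) Suppose $n_i\equiv n$. Suppose also that, given the non-null data, the joint law of the null $Y_i$ is unchanged when the same permutation is applied to all of them. Then SW applied to $(\widetilde P_i)$ has $\mathrm{bFDR}\le\alpha\{1+\log(1/\alpha)\}$.

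Part (a) needs neither a common grid nor a subsample of permutations. Part (b) allows arbitrary correlation among the null genes of an expression study.

## 4 Connection to the Frequentist Local FDR

Suppose every $P_i$ has a density $f_i$. Let $\bar f=m^{-1}\sum_if_i$, with distribution function $\bar F$. The frequentist local FDR of Xiang et al. (2026) is
$$\mathrm{LFDR}(t)=\frac{\sum_{i\in\mathcal N_0}f_i(t)}{m\bar f(t)}.$$
For SL, Zhu et al. (2026, Theorem 4.1) bound $\mathrm{LFDR}(\hat\tau)$ asymptotically. For SW we have a finite-sample bound.

**Corollary 4.1 (Local FDR control).** For independent density-compound p-values with densities, SW satisfies
$$\mathbb E[\mathrm{LFDR}(\hat\tau)\mathbf 1\{R>0\}]\le\alpha.$$
If LFDR is nondecreasing, the expected maximum of LFDR over all rejections is therefore at most $\alpha$.

To study power, we assume that $\bar f$ crosses $1/\alpha$ once:
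$$\{\bar f(t)-1/\alpha\}\,\mathrm{sign}(\tau-t)\ge c|t-\tau|\quad\text{for all }t\in[0,1],\tag{4}$$
where $0<c\le\tau<1$. Then $\tau$ maximizes $G(t)=\alpha\bar F(t)-t$, so it is the population target of SL.

**Theorem 4.2 (Cube-root rate).** Let the p-values be independent and satisfy (4). Suppose
$$r(0)\ge\log^2m,\qquad r(\tau/2)\ge c\,m^{2/3},\qquad \sup_s r(s)\le m^{2/3}/c.$$
Then SW satisfies $\mathbb E(\hat\tau-\tau)^2\le Cm^{-2/3}$, where $C$ depends only on $\alpha$ and $c$.

For small $c$ and large $m$, the conditions hold for $r\equiv\lceil m^{2/3}\rceil$ and for (2) with $r_0=\lceil\log^2m\rceil$. If $\bar f$ is also Lipschitz near $\tau$, uniformly in $m$, the regret $\mathbb E[G(\tau)-G(\hat\tau)]$ is $O(m^{-2/3})$. These are the rates that Soloff et al. (2024) obtain for SL in the i.i.d. model.

A wider window recovers the nominal level under weak dependence, including dependence between nulls and non-nulls. Let $\hat F$ be the empirical distribution function.

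**Proposition 4.3 (bFDR under weak dependence).** Consider a sequence of density-compound problems satisfying (4) with a fixed $c$. Suppose $\tau+c\le1$ and
$$\bar f(s)-\bar f(t)\ge c(t-s)\quad\text{for }\tau-c\le s<t\le\tau+c.$$
Use a constant schedule with $h=\alpha r/m\to0$ and $\|\hat F-\bar F\|_\infty=o_p(h^2)$. Then $\hat\tau-\tau=o_p(1)$ and $\limsup_m\mathrm{bFDR}\le\alpha$.

If $\|\hat F-\bar F\|_\infty=o_p(1)$, every $h$ that tends to zero slowly enough qualifies.

## 5 Minimax bFDR of Consistent Procedures

A bound on the bFDR means little without a power requirement. For example, one can truncate any rejection list at a uniformly chosen position, which turns an FDR bound into a bFDR bound. We exclude such rules as follows.

**Definition 5.1 (Consistency).** Let $\mathcal F_\alpha$ be the set of Lipschitz, nonincreasing densities $f$ that satisfy (4) for some $c$ and $\tau=\tau_f$. A sequence of procedures is *consistent* if, for every $f\in\mathcal F_\alpha$, we have $\hat\tau\to\tau_f$ in probability when the p-values are i.i.d. from $f$.

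SL is consistent, and so is SW with the schedules given after Theorem 4.2. A randomized procedure may use an independent random seed. We impose no symmetry or monotonicity on procedures.

A model is a null set together with a joint law satisfying (1). Let $\mathcal P_m^{\rm all}$ contain all models. Let $\mathcal P_m^{\rm null}$ contain those in which the null vector is independent of the non-null vector, and $\mathcal P_m^{\rm ind}$ those with independent coordinates.

**Theorem 5.2 (Minimax bFDR).** For $\mathcal P_m=\mathcal P^{\rm ind}_m,\mathcal P^{\rm null}_m,\mathcal P^{\rm all}_m$, and for randomized or deterministic procedures, the value of
$$\inf_{\text{consistent procedures}}\ \limsup_{m\to\infty}\ \sup_{\mathcal P_m}\ \mathrm{bFDR}$$
is given by Table 1. The lower bounds also hold with $\liminf$ in place of $\limsup$.

If the suprema are restricted to models with exactly uniform nulls, every entry other than $\alpha\{1+\log(1/\alpha)\}$ is unchanged. For $\alpha<1/2$, that entry remains at least $\alpha\{1+\log(1/\alpha-1)\}$.

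In particular, a procedure that controls the bFDR under completely arbitrary dependence cannot be consistent. Nor can a deterministic modification of SL be both consistent and valid for arbitrarily dependent nulls.

The deterministic entry in the first row comes from using the p-values themselves as the seed.

**Proposition 5.3 (Derandomization under independence).** Fix $m$, a constant schedule $r$ and $\varepsilon>0$. In Definition 2.1, replace $J$ by
$$\Big\lfloor r\cdot\mathrm{frac}\Big(L\prod_{i=1}^m(1+P_i)\Big)\Big\rfloor,$$
where frac is the fractional part. For all sufficiently large $L$, this deterministic procedure has $\mathrm{bFDR}\le\alpha+\varepsilon$ throughout $\mathcal P_m^{\rm ind}$.

## 6 Discussion and Future Work

The failure of SL on independent density-compound p-values can be removed by changing the procedure, with no loss in level or rate. Dependence has an unavoidable cost, which Theorem 5.2 identifies. Three questions remain.

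**Natural deterministic rules.** Proposition 5.3 is an existence result, and the rule is too sensitive to rounding for practical use. We do not know a simple consistent deterministic rule with the same guarantee. An analyst who wishes to avoid randomization can use Remark 2.2.

**The initial window.** Validity holds for every $r(0)$, but SW needs at least $r(0)$ small p-values to start. Sparse problems favor $r(0)=1$, whereas Theorem 4.2 uses $r(0)\ge\log^2m$. We have not studied this choice numerically.

**Other power requirements.** The lower bounds concern procedures that converge to a fixed density level. Weaker requirements may allow a different trade-off.

## References

Armstrong, T. B. (2022). False discovery rate adjustments for average significance level controlling tests. arXiv:2209.13686.

Aubert, J., Bar-Hen, A., Daudin, J.-J. and Robin, S. (2004). Determination of the differentially expressed genes in microarray experiments using local FDR. *BMC Bioinformatics* 5, 125.

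Barber, R. F. and Samworth, R. J. (2026). False discovery rate control with compound p-values. *J. R. Stat. Soc. B*, qkag116.

Chen, S., Ying, A. and Arias-Castro, E. (2018). A scan procedure for multiple testing. arXiv:1808.00631.

Gao, Z., Roquain, E. and Xiang, D. (2026). Reliable conformal novelty detection at the decision boundary. arXiv:2601.02610.

Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. *J. Statist. Plann. Inference* 138, 3176–3188.

Lehmann, E. L. and Romano, J. P. (2005). Generalizations of the familywise error rate. *Ann. Statist.* 33, 1138–1154.

Li, C., Zhen, Z. and Deng, M.-Y. (2027). A sharp crossing inequality for ordered p-values and the boundary FDR of the support line. arXiv:2612.40193.

Mostow, S., Ignatiadis, N. and Xiang, D. (2026). A minimally adaptive Support Line procedure. arXiv:2611.37773.

Soloff, J. A., Xiang, D. and Fithian, W. (2024). The edge of discovery: controlling the local false discovery rate at the margin. *Ann. Statist.* 52, 580–601.

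Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

Xiang, D., Soloff, J. A. and Fithian, W. (2026). A frequentist local false discovery rate. *Biometrika* 113, asaf083.

Zhang, Y., Zhang, W., Zou, C. and Ren, H. (2026). Generalized boundary FDR control under arbitrary dependence: an approach on closure principle. arXiv:2605.09953.

Zhu, J., Barber, R. F. and Ignatiadis, N. (2026). A local false discovery rate framework for compound p-values. arXiv:2611.24555.

## Appendix A: Proofs of Technical Results

### A.1 Notation

Let $\overline W_s=[s,s+h(s)]$. Let $\mathcal L=\{\sigma(K-\hat r+1),\dots,\sigma(K)\}$, with $\mathcal L=\varnothing$ if $K=0$. Given the data, the boundary of SW is uniform on $\mathcal L$. Densities are extended by zero beyond $1$. For $y\ge2$, write $g_y(t)=y(1-yt/2)_+$ for the triangular density on $[0,2/y]$.

### A.2 Technical Lemmas

**Lemma A.1 (The stopping window).** The minimum defining $T$ exists, and $|\hat\tau-T|\le h(T)$. Moreover:

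(i) If $K>0$, then $\{i:P_i\in W_T\}\subseteq\mathcal L\subseteq\{i:P_i\in\overline W_T\}$.

(ii) If $T$ is neither zero nor a jump point of $r$, then some p-value equals $T$. If exactly one does, then $\mathcal L=\{i:P_i\in W_T\}$.

*Proof.* The map $s\mapsto N(W_s)-r(s)$ is a right-continuous step function that is negative at $s=1$, so $T$ exists.

Suppose $T>0$. Choose $s<T$ such that $r(s)=r(T-)$ and $(s,T)$ contains no p-value. Since $W_s\subseteq(s,T+h(T)]$,
$$N(\overline W_T)\ge N(W_s)\ge r(T-)+1\ge\hat r\ge N(W_T).$$
This gives $K>0$ and (i). If $r(T-)=\hat r$, it also gives $N(\overline W_T)\ge\hat r+1$, and (ii) follows.

If $T=0$, then (i) is immediate. The bound on $|\hat\tau-T|$ follows from (i), because $K=0$ forces $T=\hat\tau=0$. ∎

**Lemma A.2 (Replacing one p-value).** Fix the p-values, replace $P_i$ by any $t\in[0,1]$, and let $T'$ be the new stopping point. Then
$$\frac{\mathbf 1\{t\in W_{T'}\}}{r(T')}\le\frac{\mathbf 1\{t\in W_T\}}{r(T)}.\tag{5}$$
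Consequently, if the p-values are independent, $S\subseteq[m]$, $\nu(A)=\sum_{i\in S}\mathbb P(P_i\in A)$ and $\varphi\ge0$ is measurable, then
$$\mathbb E\Big[\frac1{\hat r}\sum_{i\in S}\varphi(P_i)\mathbf 1\{P_i\in W_T\}\Big]\le\mathbb E\Big[\frac1{\hat r}\int_{W_T}\varphi\,d\nu\Big].\tag{6}$$
If in addition each $P_i$ with $i\in S$ has a density $f_i$, then
$$\mathbb E\big[\varphi(\hat\tau)\mathbf 1\{R>0,\ \sigma(R)\in S\}\big]\le\frac\alpha m\Big\|\varphi\sum_{i\in S}f_i\Big\|_\infty.\tag{7}$$

*Proof.* Let $N'$ be the counts after the replacement. Then $N(W)\le N'(W)$ if $t\in W$, and $N'(W)\le N(W)$ if $t\notin W$.

Suppose $t\in W_{T'}$. Then $N(W_{T'})\le N'(W_{T'})\le r(T')$, so $T\le T'$. If $t\notin W_T$, then $N'(W_T)\le N(W_T)\le r(T)$, so $T'\le T$. This would give $T=T'$ and $t\in W_T$, a contradiction. Hence $t\in W_T$ and $r(T)\le r(T')$, which proves (5).

By independence, the $i$th term on the left of (6) is
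$$\int\varphi(t)\,\mathbb E\Big[\frac{\mathbf 1\{t\in W_{T'}\}}{r(T')}\Big]\,\mathbb P(P_i\in dt).$$
Apply (5) and sum over $i\in S$ to obtain (6).

If $P_i$ has a density, then almost surely it differs from zero, from the jump points of $r$, and from all other p-values. By Lemma A.1, $i\in\mathcal L$ then implies $P_i\in W_T$. The left side of (7) is therefore at most the left side of (6). Since $|W_T|/\hat r=\alpha/m$, (7) follows. ∎

**Lemma A.3 (Maximal inequality).** Let the p-values be independent, with $m\bar f\ge\lambda>0$ on $I=(a,b]$. For $0<x\le8\lambda|I|$,
$$\mathbb P\big(N((s,t])\le\lambda(t-s)-x\text{ for some }(s,t]\subseteq I\big)\le4\exp\Big(-\frac{x^2}{64\lambda|I|}\Big).$$

*Proof.* Retain each $P_i\in I$ independently with probability $\lambda/\{m\bar f(P_i)\}$, and let $\widetilde N$ count the retained points. The event implies
$$\Delta:=\sup_{t\in I}|\widetilde N((a,t])-\lambda(t-a)|\ge x/2.$$
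The process inside the supremum is a centered sum of independent terms. After symmetrization and conditioning on the retained points, its supremum is at most the maximum absolute value of a simple random walk with $\widetilde N(I)$ steps. Lévy's inequality gives, for $0\le\theta\le1/2$,
$$\mathbb Ee^{\theta\Delta}\le4\,\mathbb E\big[\cosh(2\theta)^{\widetilde N(I)}\big]\le4e^{\lambda|I|(\cosh2\theta-1)}\le4e^{4\lambda|I|\theta^2}.$$
Apply Markov's inequality with $\theta=x/(16\lambda|I|)$. ∎

The lower bounds use the following experiment. Fix $\pi_0\in(0,1)$ and a random parameter $Z$. For each value $z$, take functions $n_z,a_z\ge0$ such that $\int n_z=\pi_0$ and $f_z=n_z+a_z\in\mathcal F_\alpha$. Assume $n_z$ is continuous at $\tau_z:=\tau_{f_z}$. Label the indices null independently with probability $\pi_0$, independently of $Z$. Given $Z$ and the labels, draw independent p-values, with density $n_Z/\pi_0$ for nulls and $a_Z/(1-\pi_0)$ for non-nulls.

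**Lemma A.4 (Mixture bound).** Fix a consistent procedure, possibly randomized. In the experiment above,
$$\mathbb P(R>0,\ \sigma(R)\text{ is null}\mid Z=z)\to\alpha n_z(\tau_z).\tag{8}$$
Suppose $\bar n:=\mathbb E\,n_Z\le B$ on $[0,1]$, and put $v=\alpha\,\mathbb E\,n_Z(\tau_Z)$. Then $\liminf_m\sup\mathrm{bFDR}$ is at least:

(i) $\pi_0v/B$ over models with uniform nulls, if $B>\pi_0$;

(ii) $(1-2\pi_0)v/B$ over density-compound models, if $B\ge1$ and $\pi_0<1/2$.

If $a_z$ does not depend on $z$, these models can be taken in $\mathcal P_m^{\rm null}$.

*Proof.* Given $Z=z$, the pairs of labels and p-values are i.i.d., and the p-values have density $f_z$. The probability in (8) therefore equals
$$\mathbb E\big[(n_z/f_z)(\hat\tau)\mathbf 1\{R>0\}\mid Z=z\big].$$
Consistency and $f_z(\tau_z)=1/\alpha$ give (8).

Now run the experiment with probability $\theta$. Otherwise, run it with $n_Z$ replaced by a fixed function $n_*$ of integral $\pi_0$. By dominated convergence, the probability of a null boundary has lower limit at least $\theta v$.

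For (i), take $\theta=\pi_0/B$ and $n_*=(\pi_0-\theta\bar n)/(1-\theta)$. Given the labels, every null is uniform.

For (ii), take $\theta=(1-2\pi_0)/B$ and $n_*\equiv\pi_0$. Given the labels, every null has density at most $(1-\pi_0)/\pi_0$. Hence (1) holds when $|\mathcal N_0|\le\pi_0m/(1-\pi_0)$, an event whose probability tends to one.

In both cases, conditioning on the labels gives the bound. If $a_z$ is constant in $z$, the non-nulls are independent of the nulls given the labels. ∎

### A.3 Proofs of Main Results

**Proof of Theorem 3.1 and Corollary 4.1.** For the theorem, apply (7) with $S=\mathcal N_0$ and $\varphi=1$. For the corollary, take $S=[m]$ and $\varphi=\mathrm{LFDR}$. In both cases $\varphi\sum_{i\in S}f_i=\sum_{i\in\mathcal N_0}f_i\le m$ almost everywhere. ∎

**Proof of Theorem 3.2.** Condition on the non-null p-values and fix $x\in(0,1]$. The point
$$s_x=\min\{s\ge0:N^1(W_s)\le(1-x)r(s)\}$$
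exists by right-continuity, and is fixed under this conditioning. We claim that
$$\{Q\ge x\}\subseteq\{N^0(\overline W_{s_x})\ge x\,r(s_x)\}.\tag{9}$$

Suppose $Q\ge x$. Lemma A.1(i) gives $N^1(W_T)\le(1-x)\hat r$ and $N^0(\overline W_T)\ge x\hat r$. The first inequality implies $s_x\le T$. If $s_x=T$, the second gives (9). If $s_x<T$, the procedure did not stop at $s_x$, so $N(W_{s_x})>r(s_x)$. Subtracting the non-nulls gives $N^0(W_{s_x})>x\,r(s_x)$. This proves (9).

By (3), the ratio $N^0(\overline W_{s_x})/r(s_x)$ has conditional mean at most $\alpha$. Markov's inequality gives $\mathbb P(Q\ge x)\le\alpha/x$, and hence
$$\mathbb EQ\le\int_0^1\min\{1,\alpha/x\}\,dx=\alpha\{1+\log(1/\alpha)\}.$$

Under the variance condition, the same ratio has conditional variance at most $w=D\alpha/r(0)$. Cantelli's inequality gives $\mathbb P(Q\ge\alpha+u)\le w/(w+u^2)$ for $u>0$. Integrating yields $\mathbb EQ\le\alpha+\pi\sqrt w/2$. ∎

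**Proof of Corollary 3.4.** Condition on the unordered outcomes of every unit, and on $(Y_j,\xi_j)$ for the non-nulls. This fixes $\Lambda$ and the non-null p-values. In both parts, permutation invariance gives $X_i\sim\Lambda_i$ for each null.

The smoothed p-value of a draw from $\Lambda$ is uniform, and $\sum_{i\in\mathcal N_0}\Lambda_i\le m\Lambda$. Hence the $\widetilde P_i$ are conditionally density-compound. Theorem 3.2 gives (b). In (a) they are also conditionally independent, so Theorem 3.1 applies.

For the unsmoothed claim, put $p(x)=\Lambda([x,\infty))$. Then $\Lambda\{p\le t\}\le t$ for all $t\ge0$, with equality when $t=0$ or $t=p(x)$ for an atom $x$ of $\Lambda$. Every $X_i$ is an atom, so the $P_i$ are positive and distinct.

By Lemma A.1, $T$ is zero or an observed p-value, and $Q\le N^0(W_T)/r$. With $\nu$ the sum of the conditional null laws,
$$\nu(W_T)\le m\big(\Lambda\{p\le T+h\}-\Lambda\{p\le T\}\big)\le mh=\alpha r.$$
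Now apply (6) with $\varphi=1$. ∎

**Proof of Theorem 4.2.** Put $H=\alpha m^{-1/3}/c$ and $\rho=cm^{2/3}$. Then $h(s)\le H$ for all $s$, and $r(s)\ge\rho$ for $s\ge\tau/2$. Enlarging $C$, we may assume $3H\le c/4$. By Lemma A.1 it suffices to bound $\mathbb E(T-\tau)^2$.

*Stopping late.* Let $s=\tau+u<1$ with $u>0$. If $T>s$, then $N(W_s)>r(s)$. By (4), this count has mean at most $(1-\alpha cu)r(s)$. Chernoff's bound gives
$$\mathbb P(T>\tau+u)\le\exp(-\rho\alpha^2c^2u^2/2).$$

*Stopping slightly early.* Let $k\ge1$ satisfy $\tau-(k+2)H\ge\tau/2$, and put $I=(\tau-(k+2)H,\tau-kH]$. On $I$ we have $m\bar f\ge\lambda=(1+\delta)m/\alpha$, where $\delta=\alpha ckH\le1$.

If $T\in[\tau-(k+2)H,\tau-(k+1)H]$, then $W_T\subseteq I$ and
$$N(W_T)\le\hat r\le\lambda h(T)-\delta\rho.$$
Since $\delta\rho\le\lambda|I|\le4m^{2/3}/c$, Lemma A.3 bounds the probability of this event by $4\exp(-\alpha^4c^3k^2/256)$. These ranges of $T$ cover $[\tau/2+H,\tau-2H]$.

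*Stopping very early.* Suppose $T\le\tau/2+H$ and $\hat r=n$. Then $W_T$ lies in an interval $I=(j\alpha n/m,(j+2)\alpha n/m]\subseteq[0,3\tau/4]$ for some integer $j\ge0$.

Apply Lemma A.3 with $\delta=\alpha c^2/4$, $\lambda=(1+\delta)m/\alpha$ and $x=\delta n$. Each pair $(n,j)$ contributes at most $4\exp(-\delta^2n/256)$. There are at most $m(m/\alpha+1)$ pairs, and $n\ge\log^2m$, so the total is $O(1/m)$.

Combining the three bounds gives $\mathbb E(T-\tau)^2=O(\rho^{-1}+H^2+m^{-1})=O(m^{-2/3})$. ∎

**Proof of Proposition 4.3.** Let $\Gamma(s)=\bar F(s+h)-\bar F(s)-h/\alpha$, and take $m$ so large that $2h\le c$. By (4), $\Gamma$ has a zero $t_m\in[\tau-h,\tau]$. Also by (4), $\Gamma\ge ch^2$ on $[0,\tau-2h]$. On $[\tau-2h,\tau+h]$, the function $\Gamma$ decreases at rate at least $ch$.

For fixed $\varepsilon\in(0,1)$, it follows that $\Gamma\ge c\varepsilon h^2$ on $[0,t_m-\varepsilon h]$ and $\Gamma(t_m+\varepsilon h)\le-c\varepsilon h^2$. Since
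$$\sup_s\big|\{N(W_s)-r\}/m-\Gamma(s)\big|\le2\|\hat F-\bar F\|_\infty=o_p(h^2),$$
we have $|T-t_m|\le\varepsilon h$ with probability tending to one. In particular, $\hat\tau-\tau=o_p(1)$.

On that event, $Q\le N^0([t_m-\varepsilon h,t_m+(1+\varepsilon)h])/r$. Condition (1) gives $\mathbb EQ\le(1+2\varepsilon)\alpha+o(1)$. Let $\varepsilon\downarrow0$. ∎

**Proof of Proposition 5.3.** For $0\le j<r$, let $e_j=\mathbf 1\{K>0,\ \sigma(K-j)\in\mathcal N_0\}$. By Lemma A.1, $T\in\{0,P_1,\dots,P_m\}$. Hence the $e_j$ are determined by the signs of the affine functions $P_a-P_b$ and $P_a-P_b-h$, where $0\le a,b\le m$ and $P_0=0$. Put $\Theta=L\prod_i(1+P_i)$. The case of no nulls is trivial.

*At least two nulls.* Say indices 1 and 2 are null, and condition on the other p-values. Their densities satisfy $f_1,f_2\le m$. Divide $[0,1]^2$ into $n^2$ equal squares. The nonconstant affine functions above vanish on at most $2(m+1)^2$ lines. The squares meeting these lines have total probability at most $C_m/n$, where $C_m$ depends only on $m$. On every other square $A$, all the $e_j$ are constant.

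Write $\Theta=Lb(1+P_1)(1+P_2)$ with $b\ge1$. For each integer $k\ne0$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\big|\mathbb E[\mathbf 1_Ae^{2\pi\mathrm ik\Theta}]\big|\le\frac{\|f_1\|_2\|f_2\|_2}{\sqrt{|k|Lb}}\le\frac m{\sqrt L}.$$
Sandwich the indicator of $[j/r,(j+1)/r)$ between trigonometric polynomials whose integrals are close to $1/r$. This shows that $\mathbb P(A,J=j)-\mathbb P(A)/r\to0$ as $L\to\infty$, uniformly in the densities and the conditioned values.

Choose $n$ large and then $L$ large. The bFDR is then within $\varepsilon$ of $r^{-1}\sum_j\mathbb Ee_j$, which is at most $\alpha$ by Theorem 3.1.

*One null.* Condition on the non-nulls, and regard $e_j$ and $J$ as functions of the null p-value $t$. Its density is at most $m$, so the bFDR is at most $m\int_0^1e_{J(t)}(t)\,dt$.

The $e_j$ have at most $2(m+1)^2$ breakpoints. Also $|\int_Ie^{2\pi\mathrm ik\Theta}dt|\le1/L$ for every interval $I$ and integer $k\neq0$. The same sandwich gives, uniformly,
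$$\int_0^1e_{J(t)}(t)\,dt=\frac1r\sum_j\int_0^1e_j(t)\,dt+o(1)\le\frac\alpha m+o(1).$$
The last step is (7) applied to a single uniform p-value. ∎

**Proof of Theorem 5.2.**

*Upper bounds.* SW with $r\equiv\lceil m^{2/3}\rceil$ is consistent by Theorem 4.2. Theorems 3.1 and 3.2 give the randomized entries. The rule of Proposition 5.3 with $\varepsilon=1/m$ is also consistent, since its threshold is within $h$ of $T$. The remaining upper bounds are trivial.

*Lower bound under independence.* Take $Z$ constant, $n\equiv\pi_0$ and $a=(1-\pi_0)g_y$ with $y$ large. Given the labels, the p-values are independent with uniform nulls. By (8), the worst-case bFDR has lower limit at least $\alpha\pi_0$. Let $\pi_0\uparrow1$.

*Lower bound under arbitrary dependence.* Let $\pi_0=1/4$ and let $Z$ be uniform on $[L]$. Choose distinct $y_1,\dots,y_L\in[4/\alpha,5/\alpha]$, and put $f_k=(1+g_{y_k})/2$. Then $f_k\in\mathcal F_\alpha$ and $1/2\le f_k\le3/\alpha$. The thresholds $\tau_k=2(y_k+1-2/\alpha)/y_k^2$ are distinct.

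Choose disjoint open intervals $I_k\ni\tau_k$ with $\int_{I_k}f_k\le1/4$. Let $n_k=f_k$ on $I_k$. Elsewhere, let $n_k$ be the constant in $[0,1/4]$ that makes $\int n_k=1/4$. Put $a_k=f_k-n_k$.

Then $v=1$ and $\bar n\le1/4+3/(\alpha L)$. Lemma A.4(i) gives the bound $\{1+12/(\alpha L)\}^{-1}$ with uniform nulls. Let $L\to\infty$.

*Lower bound for dependent nulls.* We fix the non-null density, and let the nulls hold the total density just above $1/\alpha$ up to a random point $Z$.

Let $\kappa=1/\alpha$ for the density-compound claim and $\kappa=1/\alpha-1$ for the uniform claim. Fix $\pi_0\in(0,1)$. Take $a=(1-\pi_0)g_y$, which has support $[0,d]$ with $d=2/y$, and let $M$ be its Lipschitz constant. For $\varepsilon\in(0,1)$, put $\beta=\varepsilon/\alpha$. Choose $y$ large and $\varepsilon$ small, so that
$$a(0)>1/\alpha,\qquad(1/\alpha+1)(d+\beta)<\pi_0,\qquad\bar b:=\frac{\pi_0}{1-d-\beta}<1.$$
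The function $u=1/\alpha-a$ increases on $[0,d]$ from a negative value to $1/\alpha$. Extend it by $u(0)$ to the left of zero. Define $0<z_0<z_1\le d$ by $u(z_0)=1$ and $u(z_1)=\kappa$.

For $z\in[z_0,z_1]$, set
$$\ell_z(t)=\frac1\alpha+\min\Big\{\varepsilon(z-t),\frac{z-t}\varepsilon\Big\},\qquad f_z=\max\{a,\ell_z,b_z\},\qquad n_z=f_z-a.$$
Here $b_z\in(0,\bar b]$ is the constant that makes $\int f_z=1$. To see that it exists, note that $\ell_z\le1/\alpha+\varepsilon$ on $[0,1]$ and $\ell_z\le0$ beyond $z+\beta$. The integral is therefore below one when the constant is zero, and at least one when it is $\bar b$.

The density $f_z$ is Lipschitz and nonincreasing, and it equals $\ell_z$ near $z$. Thus $f_z\in\mathcal F_\alpha$, $\tau_z=z$ and $n_z(z)=u(z)$. Also $\int n_z=\pi_0$, and
$$n_z(t)\le(u(t)+\varepsilon)_+\mathbf 1\{t\le z+\beta\}+(\bar b-a(t))_+.\tag{10}$$

Define $Z\in[z_0,z_1]$ by $u(Z)=\min\{1/U,\kappa\}$, where $U$ is uniform. Then
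$$v=\alpha(1+\log\kappa),\qquad \mathbb P(Z\ge s)\le\frac1{u(s)\vee1}\quad\text{for all }s.$$
Since $u(t)\le u(t-\beta)+M\beta$, the first term of (10) has expectation at most $1+\varepsilon+M\beta$. It vanishes for $t>z_1+\beta$.

For $\kappa=1/\alpha$, apply Lemma A.4(ii) with $B=1+\varepsilon+M\beta+\bar b$. Letting $\varepsilon\downarrow0$, then $y\to\infty$, then $\pi_0\downarrow0$ gives $\alpha\{1+\log(1/\alpha)\}$.

For $\kappa=1/\alpha-1$, we have $a(z_1)=1>\bar b$. The second term of (10) is then at most $M\beta$ for $t\le z_1+\beta$, and below one elsewhere. Apply Lemma A.4(i) with $B=1+\varepsilon+2M\beta$. Letting $\varepsilon\downarrow0$ and then $\pi_0\uparrow1$ gives $\alpha\{1+\log(1/\alpha-1)\}$ with uniform nulls.

*Lower bound for deterministic procedures.* We condition the nulls on the event that one of them is the boundary, after arranging that this barely increases their marginal densities.

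Fix $\eta\in(0,1)$ and an integer $L\ge3/(\alpha\eta)$. Take
$$\pi_0=\tfrac12,\qquad a=\tfrac12g_{4/\alpha},\qquad n_z(t)=\tfrac12\{1+z(1-2t)\},$$
and let $Z$ be uniform on $L$ distinct values in $[0,\eta]$. Each $f_z=a+n_z$ lies in $\mathcal F_\alpha$. Its threshold lies in $(0,\alpha/2)$ and increases strictly with $z$. Choose disjoint open intervals $I_z\ni\tau_z$.

For $S\subseteq[m]$ and $x\in[0,1]^{S^c}$, let $\mathbb P_{S,x}$ be the following law. The p-values outside $S$ equal $x$, and $Z$ is uniform on its $L$ values. Given $Z$, the p-values in $S$ are i.i.d. with density $2n_Z\le1+\eta$. Put
$$E_S=\{R>0,\ \sigma(R)\in S,\ \hat\tau\in I_Z\},\qquad\phi(S,x)=\mathbb P_{S,x}(E_S).$$

In the experiment of Lemma A.4, $Z$ is independent of the labels and the non-null values. By (8), consistency and $n_z(\tau_z)\ge1/2$, the average of $\phi$ over the labels and non-null values has lower limit at least $\alpha/2$. So for every large $m$, some pair has $\phi(S,x)\ge\alpha/3$.

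Starting from that pair, replace $(S,x)$ by $(S\setminus\{i\},(x,t))$ whenever some $i\in S$ and $t\in[0,1]$ increase $\phi$ by a factor greater than $1+\eta$. Here $(x,t)$ fixes $P_i$ at $t$. The process ends because $S$ shrinks. The final pair satisfies $\phi:=\phi(S,x)\ge\alpha/3$ and
$$\phi(S\setminus\{i\},(x,t))\le(1+\eta)\phi\quad\text{for all }i\in S,\ t\in[0,1].$$

Fix $i\in S$ and a Borel set $A$. Conditioning on $Z$ and $P_i$, and using $2n_Z\le1+\eta$,
$$\mathbb P_{S,x}(P_i\in A,\ E_S,\ \sigma(R)\ne i)\le(1+\eta)\int_A\phi(S\setminus\{i\},(x,t))\,dt\le(1+\eta)^2\phi|A|.$$
Since the $I_z$ are disjoint and $1/L\le\eta\phi$,
$$\mathbb P_{S,x}(P_i\in A,\ E_S,\ \sigma(R)=i)\le\mathbb P_{S,x}(P_i\in A\cap I_Z)\le\frac{(1+\eta)|A|}L\le\eta(1+\eta)\phi|A|.$$
Hence, under $\mathbb P_{S,x}(\cdot\mid E_S)$, each $P_i$ with $i\in S$ has a density $q_i\le B:=(1+\eta)(1+2\eta)$. Because the procedure is deterministic, its boundary lies in $S$ almost surely when the p-values are drawn from this law.

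Finally, take $\mathcal N_0=S$ and fix the non-nulls at $x$. With probability $1/B$, draw the nulls from this conditional law. Otherwise draw them independently with densities $(B-q_i)/(B-1)$. Every null is then exactly uniform, the model lies in $\mathcal P_m^{\rm null}$, and $\mathrm{bFDR}\ge1/B$. Letting $\eta\downarrow0$ completes the proof. ∎
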